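# A Short Proof of Tractability for k-Means Clustering with Few Known Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Korchemna, Okrasa and Simonov (ICML 2022) proved that k-means clustering of incomplete bounded-domain data is fixed-parameter tractable in the treewidth of the graph of known entries, however many clusters are allowed. Their proof consists of two dynamic programs over nice tree-decompositions. We give a short proof with the same running time. If there are few clusters, a single elimination rule minimizes the objective. If there are many, a modular formula going back to Alon and Marshall gives a clustering of cost zero. The same elimination rule also yields both of the real-valued algorithms of Ganian et al.

## 1. Introduction

In k-means clustering, one approximates a data matrix by a matrix with at most $k$ distinct rows so that the sum of squared errors is small. When the data are incomplete, errors are charged only at the known positions, which are specified by a binary *mask*. The resulting problem is called MEANS CLUSTERING WITH MISSING ENTRIES (MCME). Over the reals it is NP-hard already for complete data and two clusters (Aloise et al., 2009), so it is natural to ask which masks make it tractable.

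Early parameterized algorithms assumed that the missing entries are few or concentrated (Ganian et al., 2018; Eiben et al., 2021). Ganian et al. (2022) turned to the opposite regime. Their main theorem concerns bounded domains and the treewidth of the *incidence graph*, which joins a row to a column whenever their common entry is known. They also gave two algorithms for real-valued data. Related parameters have since been used for $k$-center (Soheil et al., 2025) and for fair clustering (Ganian et al., 2025), but we know of no other proof of the 2022 results.

**Contribution.** Our main contribution is a simpler proof of that main theorem. Throughout, the matrix has $n$ rows, $d$ columns and domain $D$.

**Result 1:** Bounded-domain MCME can be solved in time $(n+d)\cdot|D|^{|D|^{O(t)}}$, where $t$ is the treewidth of the incidence graph.

We keep the distinction between small and large $k$ introduced by Ganian et al. (2022). They handle each case by a dynamic program with separate arguments for leaf, forget, join and two kinds of introduce nodes. For large $k$, their program maintains three invariants, realigns the centers at every join node, and needs a data structure for deferred permutations to run in linear time. Our proof uses only an ordering of the vertices. For small $k$ we eliminate the vertices from last to first. For large $k$ we label them from first to last, and no label is ever revised. In neither case do partial solution matrices have to be merged.

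Both tools are classical; what we add is the observation that they suffice. Variable elimination is due to Bertelè & Brioschi (1972); see also Dechter (1999). A similar use of row and column variables appears in recent work on minrank (Perles & Weinstein, 2026). The labeling comes from Alon & Marshall (1998), who built on Raspaud & Sopena (1994) to map edge-colored graphs of bounded acyclic chromatic number homomorphically into small graphs. We prove both tools in full in the form we need. The only nontrivial result used as a black box is the treewidth approximation algorithm that the original proof also uses.

Next, we recover the two real-valued results with their original running times.

**Result 2:** Real-valued MCME can be solved in time $(n+d)\cdot t^{O(t)}$, where $t$ is the treewidth of the primal graph.

**Result 3:** Real-valued MCME can be solved in time $(kn^2+d)\cdot\lambda^{O(\lambda)}$, where $\lambda$ is the local feedback edge number of the incidence graph.

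Unlike the original algorithm for Result 3, ours does not need a spanning tree witnessing $\lambda$.

## 2. Preliminaries

We write $[i]=\{1,\dots,i\}$.

**Notation and Problem Formulation.** We study the following problem.

> MEANS CLUSTERING WITH MISSING ENTRIES
>
> **Input:** A matrix $A\in D^{n\times d}$, a mask $W\in\{0,1\}^{n\times d}$, and integers $k\ge1$ and $\ell$.
>
> **Task:** Decide whether some $B\in D^{n\times d}$ with at most $k$ distinct rows has cost $\sum_{v,c}W[v,c]\,(A[v,c]-B[v,c])^2\le\ell$.

In BOUNDED-DOMAIN MCME we have $D=\{0,\dots,m-1\}$ for a fixed $m\ge2$; the case $m=1$ is trivial. In REAL-VALUED MCME we have $D=\mathbb R$.

Let $V$ and $C$ be the sets of rows and columns. The *incidence graph* $G_I$ has vertex set $V\sqcup C$ and edge set $E=\{vc: W[v,c]=1\}$. For $vc\in E$ we write $a_{vc}=a_{cv}=A[v,c]$.

A matrix $B$ has at most $k$ distinct rows exactly when $B[v,c]=y_c[\varphi(v)]$ for some assignment $\varphi:V\to[k]$ and some vectors $y_c\in D^k$. Here $y_c$ lists the values of the $k$ centers in column $c$. The minimum cost is therefore

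$$\mathrm{opt}=\min_{\varphi,\,y}\ \sum_{vc\in E}\bigl(a_{vc}-y_c[\varphi(v)]\bigr)^2. \tag{1}$$

**Parameterized Complexity.** A problem is *fixed-parameter tractable* in $t$ if it can be solved in time $f(t)$ times a polynomial in the input size, for a computable $f$. As in Ganian et al. (2022), matrices are stored only at known positions. Arithmetic operations have unit cost, and parameters in asymptotic bounds are taken to be at least $2$. All our algorithms return an optimal solution.

**Treewidth.** A *tree-decomposition* of a graph $G$ assigns a *bag* of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and $\mathrm{tw}(G)$ is the least possible width. A decomposition of width at most $5\,\mathrm{tw}(G)+4$ can be computed in time $2^{O(\mathrm{tw}(G))}|V(G)|$ (Bodlaender et al., 2016).

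We use decompositions in the following standard form. A *$w$-ordering* of $G$ is a supergraph $H$ on the same vertices, together with a linear order, such that

> for every vertex $x$, the set $P(x)$ of its earlier neighbors in $H$ is a clique of $H$ of size at most $w$.

To obtain one from a decomposition of width $w$, turn every bag into a clique, traverse the tree in preorder, and list the vertices as they first appear. An earlier neighbor of $x$ appears no later than the first bag of $x$, and also occurs in or below that bag. By the subtree condition it lies in that bag, as required.

A graph with a $w$-ordering has at most $w|V(G)|$ edges. Coloring $H$ greedily along the order gives a proper coloring $\gamma:V(G)\to[w+1]$. Since $P(x)\cup\{x\}$ is a clique, its vertices receive distinct colors.

**Variable Elimination.** The following textbook rule (Bertelè & Brioschi, 1972) is used in all three algorithms.

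**Lemma 1.** *Suppose we are given a $w$-ordering with supergraph $H$, whose $N$ vertices are variables with at most $s$ values each. Let $f_1,\dots,f_M$ be real-valued functions, given as tables, such that the arguments of each form a clique of $H$. Then an assignment minimizing $\sum_i f_i$ can be found in time $(N+M)\,s^{w+1}w^{O(1)}$.*

*Proof.* Let $x$ be the last variable. Every function involving $x$ has all its arguments in $P(x)\cup\{x\}$. Replace these functions by a single function of $P(x)$, namely the minimum of their sum over $x$, and record a minimizing value of $x$ for each table entry. The overall minimum is unchanged. As $P(x)$ is a clique, we now have an instance of the same kind on $H-x$. Solve it recursively and look up the value of $x$.

We store each function with its last argument, so a step that replaces $j$ functions needs $O((j+1)s^{w+1})$ table accesses. Each of the $M$ original and $N$ new functions is replaced at most once. □

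## 3. Solving Bounded-Domain MCME Along a Vertex Ordering

This section proves Result 1. We begin with an algorithm whose running time depends on $k$.

**Theorem 2.** *Given a $w$-ordering of $G_I$,* BOUNDED-DOMAIN MCME *can be solved in time $(n+d)\cdot m^{O(kw)}$.*

*Proof.* Regard each row $v$ as the variable $\varphi(v)\in[k]$ and each column $c$ as the variable $y_c\in D^k$. The sum in (1) has at most $w(n+d)$ terms, and each depends only on the two ends of an edge. Apply Lemma 1 with $s=m^k$. □

To remove the dependence on $k$, we show that a bounded number of centers can match all known entries exactly. This is the construction of Alon & Marshall (1998), with the entries playing the role of edge colors.

**Lemma 3.** *Given a $w$-ordering of $G_I$, a matrix $B$ over $D$ with cost $0$ and at most $(w+1)m^w$ distinct rows can be computed in time $(n+d)\cdot m^{O(w)}$.*

*Proof.* Let $\gamma$ be the greedy coloring. Following the order, give each vertex $x\in V\sqcup C$ a vector $p_x\in D^{w+1}$ by setting

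$$p_x[\gamma(u)]=\bigl(a_{xu}-p_u[\gamma(x)]\bigr)\bmod m\qquad\text{for every earlier neighbor $u$ of $x$ in $G_I$,} \tag{2}$$

and setting all other coordinates to $0$. The colors on $P(x)\cup\{x\}$ are distinct, so no coordinate is set twice and $p_x[\gamma(x)]=0$. For all $v\in V$ and $c\in C$, define

$$B[v,c]=\bigl(p_v[\gamma(c)]+p_c[\gamma(v)]\bigr)\bmod m .$$

If $vc\in E$, then (2), applied at the later of $v$ and $c$, gives $B[v,c]=a_{vc}$. Hence $B$ has cost $0$.

Row $v$ of $B$ is determined by the pair $(\gamma(v),p_v)$. Since $p_v[\gamma(v)]=0$, there are at most $(w+1)m^w$ such pairs. Computing the vectors takes time $O(w(n+d))$, and writing out one center per pair takes time $d\cdot m^{O(w)}$. □

The main theorem follows.

**Theorem 4.** BOUNDED-DOMAIN MCME *can be solved in time $(n+d)\cdot m^{m^{O(t)}}$, where $t=\mathrm{tw}(G_I)$. In particular, it is fixed-parameter tractable in $t$ alone.*

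*Proof.* Compute a $w$-ordering of $G_I$ with $w\le5t+4$. If $k\ge(w+1)m^w$, Lemma 3 gives a feasible matrix of cost $0$, which is optimal. Otherwise $kw=m^{O(t)}$, and Theorem 2 finds an optimal matrix within the stated time. Compare its cost with $\ell$. □

## 4. Clustering Real-Valued Data via the Primal Graph

Over the reals, the variables $y_c$ have infinitely many values, so we minimize over them first. For a finite multiset $X$ of reals, let

$$\Delta(X)=\min_{z\in\mathbb R}\sum_{a\in X}(a-z)^2=\sum_{a\in X}a^2-\frac1{|X|}\Bigl(\sum_{a\in X}a\Bigr)^2,\qquad \Delta(\emptyset)=0 .$$

The minimum is attained at the mean of $X$. Equation (1) becomes

$$\mathrm{opt}=\min_{\varphi:V\to[k]}\sum_{c\in C}f_c(\varphi),\qquad f_c(\varphi)=\sum_{i\in[k]}\Delta\bigl(\{a_{vc}:vc\in E,\ \varphi(v)=i\}\bigr). \tag{3}$$

The value $f_c(\varphi)$ depends only on the partition that $\varphi$ induces on the neighbors of $c$. The *primal graph* $G_P$ is the graph on $V$ obtained by making the neighbors of each column a clique.

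**Theorem 5.** REAL-VALUED MCME *can be solved in time $(n+d)\cdot t^{O(t)}$, where $t=\mathrm{tw}(G_P)$.*

*Proof.* Cliques of $G_P$ have at most $t+1$ vertices, so $G_P$ can be built in time $O(n+dt^2)$. Compute a $w$-ordering of it with $w\le5t+4$.

If $k>w$, take $\varphi=\gamma$. No two neighbors of a column then share a cluster, so the cost is $0$. If $k\le w$, tabulate the functions $f_c$ and apply Lemma 1 to (3) with $s=k$. □

## 5. A Bridge-Based Algorithm for Real-Valued MCME

Let $T$ consist of a spanning tree of each component of $G_I$. Every edge $e\notin T$ closes a *fundamental cycle* $Z_e$ with $T$. The *local feedback edge number* $\mathrm{lfen}(G_I)$ is the least $\lambda$ such that, for some $T$, every vertex lies on at most $\lambda$ fundamental cycles (Ganian & Korchemna, 2021).

A *bridge* is an edge that lies on no cycle. For a column $c$, let $L_c$ be the set of rows joined to $c$ by a bridge, and let $S_c$ be the set of its other neighbors. The *reduced primal graph* $G_R$ is the graph on $V$ obtained by making each $S_c$ a clique. We prove Result 3 in the following form.

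**Theorem 6.** REAL-VALUED MCME *can be solved in time $(kn^2+d)\cdot t^{O(t)}$, where $t=\mathrm{tw}(G_R)$. Moreover, $t\le3\,\mathrm{lfen}(G_I)$.*

We first compare the two parameters.

**Lemma 7.** $\mathrm{tw}(G_R)\le3\,\mathrm{lfen}(G_I)$.

*Proof.* Let $T$ witness $\lambda=\mathrm{lfen}(G_I)$. Treating components separately, we may assume that $T$ is a rooted tree. Every non-bridge lies on a fundamental cycle, and each cycle through $c$ uses two edges at $c$. Hence $|S_c|\le2\lambda$.

Give each node $x$ of $T$ the bag consisting of $x$, its parent if it has one, and the row endpoint of every $e\notin T$ with $x\in Z_e$. A tree edge lies in the bag of its lower end, and any other edge lies in the bag of its column. A vertex $u$ occurs at $u$, at its children, and along some tree paths starting at $u$. So this is a tree-decomposition of $G_I$. Each bag contains at most one column and at most $\lambda+1$ rows.

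Now replace every column $c$ by $S_c$ in all bags. The occurrences of a row $v$ stay connected, because the subtree of each column adjacent to $v$ meets the subtree of $v$. We obtain a tree-decomposition of $G_R$ with bags of size at most $3\lambda+1$. □

Next we show that each column may choose the clusters of the rows in $L_c$ independently of the other columns. Define

$$g_c(\varphi)=\min\{f_c(\psi)\ :\ \psi:S_c\cup L_c\to[k],\ \ \psi=\varphi\text{ on }S_c\}.$$

This value depends only on the partition that $\varphi$ induces on $S_c$. The next proof swaps cluster labels behind a bridge, an idea also used in Claim 2 of the full version of Ganian et al. (2022).

**Lemma 8.** *Suppose $G_R$ has a $w$-ordering, and let $q=\min(k,w+1)$. Then $\mathrm{opt}=\min_{\varphi:V\to[q]}\sum_c g_c(\varphi)$.*

*Proof.* We first prove the equality with $[k]$ in place of $[q]$. One inequality follows from $g_c\le f_c$. For the other, fix $\varphi$ and minimizers $\psi_c$ in the definition of $g_c(\varphi)$.

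The components left after deleting all bridges from $G_I$ are the nodes of a forest whose edges are the bridges. In any such component we may swap two labels, simultaneously in $\varphi(v)$ for all its rows $v$ and in $\psi_c$ for all its columns $c$. This preserves every $f_c(\psi_c)$, as well as the equality $\psi_c(v)=\varphi(v)$ on every non-bridge $vc$. Root the forest and visit it top-down. In each non-root component, use at most one swap to enforce this equality on the bridge to its parent. At the end the equality holds on all edges, so the new $\varphi$ has cost $\sum_c f_c(\psi_c)$, as required.

It remains to show that $q$ labels suffice. Given $\varphi:V\to[k]$, we construct $\varphi':V\to[q]$ along the ordering, so that the ends of an edge of $H$ have equal labels under $\varphi'$ exactly when they do under $\varphi$. When we reach $v$, the two assignments induce the same partition on the clique $P(v)$. If $\varphi(v)=\varphi(u)$ for some $u\in P(v)$, put $\varphi'(v)=\varphi'(u)$. Otherwise this partition has at most $\min(k-1,w)=q-1$ classes, and we give $v$ a label that $\varphi'$ does not use on $P(v)$. Each $S_c$ is a clique of $H$, so $g_c(\varphi')=g_c(\varphi)$. □

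Evaluating $g_c$ is a one-dimensional clustering problem. We use the classical interval recurrence (Fisher, 1958) with preassigned groups, as Ganian et al. (2022) do, and phrase it as a shortest path computation.

**Lemma 9.** *Let $q\le k$ and $h=|L_c|$. Given $\varphi:S_c\to[q]$, the value $g_c(\varphi)$ and a minimizer $\psi$ can be computed in time $O(|S_c|)+2^{O(q)}\min(k,h+1)(h+1)^2$.*

*Proof.* Let $b_1\le\dots\le b_h$ be the entries $a_{vc}$ with $v\in L_c$. For $i\in[q]$, let $X_i$ be the multiset of entries $a_{vc}$ with $v\in S_c$ and $\varphi(v)=i$. Once optimal centers are fixed, we may send each $b_j$ to its nearest center, breaking ties by the least label. So in some optimal solution, every cluster receives a possibly empty block $b_{(j,j']}=\{b_{j+1},\dots,b_{j'}\}$.

Form an acyclic digraph on the triples $(j,I,r)$ with $0\le j\le h$, $I\subseteq[q]$ and $0\le r\le\min(k-q,h)$. Such a triple records that $b_1,\dots,b_j$ have been distributed among the clusters in $I$ and $r$ clusters with labels above $q$. From $(j,I,r)$ there are arcs to the following triples, whenever they exist:

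- $(j',I\cup\{i\},r)$ for $j'\ge j$ and $i\in[q]\setminus I$, with length $\Delta(X_i\uplus b_{(j,j']})$;
- $(j',I,r+1)$ for $j'>j$, with length $\Delta(b_{(j,j']})$.

Up to renaming the labels above $q$, the distributions into blocks are exactly those described by paths from $(0,\emptyset,0)$ to a triple $(h,[q],r)$. The length of a path is the cost of its distribution, so a shortest such path gives $g_c(\varphi)$ and $\psi$. There are at most $(q+1)2^q\min(k,h+1)(h+1)^2$ arcs. Prefix sums of the entries and of their squares give each length in constant time. □

*Proof of Theorem 6.* The bound on $t$ is Lemma 7. The bridges form a forest and $|S_c|\le t+1$, so $|E|=O(n+dt)$. Find the bridges by depth-first search, build $G_R$, and compute a $w$-ordering of it with $w\le5t+4$.

Let $q=\min(k,w+1)$. Use Lemma 9 to tabulate each $g_c$ on the at most $q^{w+1}$ assignments $S_c\to[q]$, and minimize $\sum_c g_c$ by Lemma 1. By Lemma 8 the minimum is $\mathrm{opt}$, and the swaps in its proof recover an optimal clustering in linear time.

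Everything except the tabulation takes time $(n+d)\cdot t^{O(t)}$. Tabulating a column with $|L_c|\le1$ takes time $t^{O(t)}$. The remaining columns satisfy $\sum_c(|L_c|-1)\le n$, because the bridges form a forest. For these columns $|L_c|+1\le3(|L_c|-1)$, so $\sum_c(|L_c|+1)^2\le9n^2$. Their tables therefore take time $kn^2\cdot t^{O(t)}$ in total. □

## 6. Concluding Remarks

The proof of Theorem 4 uses only that the cost is a sum of nonnegative entrywise losses that vanish on exact matches. It therefore applies unchanged to Hamming, absolute and weighted losses. The bound in Lemma 3 is within a factor $w+1$ of optimal: the fully known matrix listing all vectors of $D^w$ has incidence treewidth at most $w$ and needs $m^w$ centers for cost zero.

For real-valued data, $G_R$ is a subgraph of $G_P$. Theorem 6 thus places the two incomparable tractable classes of Ganian et al. (2022) under a single parameter. That parameter cannot be relaxed to incidence treewidth alone unless P = NP, since k-means is NP-hard with two columns (Mahajan et al., 2012). It would be interesting to locate the boundary of tractability between these two parameters.
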